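\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Exact Price of Hard Monotonicity in Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel machine can be forced to be monotone on a whole domain, and one expects this to be harmless when the regression function is itself monotone. We prove that it has a price, and we compute the price. Gaussian kernel ridge regression learns $\beta$-H\"older functions of $d$ variables at the minimax rate $N^{-\beta/(2\beta+d)+o(1)}$, whatever the law of the inputs. If monotonicity in one variable is imposed as a hard constraint, then for $d\ge3$ and $\beta\ge9$ the worst-case rate becomes $N^{-\alpha/(2\alpha+d)+o(1)}$, where
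\[\alpha=\beta-1+1/\beta.\]
The lower bound holds for one fixed monotone target, even if the hyperparameters are chosen by an oracle. Behind it is the exact exponent, again $\alpha$, of monotone uniform approximation in several variables, by Gaussian kernel expansions or by polynomials. In one variable this exponent is known to be $\beta$.
\end{abstract}

\section{Introduction}

Monotonicity in a covariate is one of the most common forms of prior knowledge in regression: demand falls with price, and response grows with dose. \citet{AS20} showed how to enforce such a requirement in a reproducing kernel Hilbert space (RKHS) in a \emph{hard} way, that is, at every point of a compact set. Their second-order cone (SOC) tightening was extended by \citet{AS22}. Other approaches use sums of squares \citep{MBR20,CH20} or finite-dimensional discretization \citep{GBL24}. The error bounds of \citet{AS20,AS22} compare the computed function with the exact constrained minimizer on a fixed sample. The motivation for the constraint is however statistical, and this raises a question: \emph{how well does the constrained minimizer learn?}

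Three kinds of evidence suggest that a true constraint should not slow learning down. (i) In one variable, monotone smoothing splines keep the unconstrained rate when the target lies in the RKHS \citep{U85,MT99}. (ii) Projecting an estimator on a closed convex set that contains the target can only reduce its error \citep{MMTW01}. (iii) In one variable, monotone polynomials of degree $n$ approximate a monotone $\beta$-smooth function with error $O(n^{-\beta})$, just as arbitrary polynomials do \citep{D77}.

None of this covers the usual situation for a Gaussian kernel, in which there are several variables and the target lies outside the RKHS. The unconstrained machine is then essentially minimax optimal \citep{S82,ES13,HS21}, because it approximates every smoothness class at the optimal order. To analyze the constrained machine one needs the order of \emph{monotone} approximation. Positive operators give order at most two; see \citet{GG04} for several variables. Adding a small increasing function to an unconstrained approximant, an idea of \citet{S65}, gives order $\beta-1$. Polynomial losses are known in one variable for sign constraints on derivatives of order at least four \citep{KL03,BP04}; see the survey of \citet{KLPS11}. Smoothness constraints, in contrast, typically cost nothing \citep{DPSW26}. We know of no earlier determination of the order of monotone approximation in several variables beyond $\beta=2$.

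Our \textbf{contributions} are the following.
\begin{enumerate}
\item We prove that order $\alpha=\beta-1+1/\beta$ can be achieved in every dimension while preserving monotonicity in one variable.
\item We prove that this order is optimal for $d\ge3$ and $\beta\ge9$.
\item We determine the worst-case learning rate of the hard-constrained Gaussian kernel machine in that range. It is polynomially slower than the rate obtained by ignoring the constraint.
\end{enumerate}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the results. Complete proofs are in the supplement.

\section{Problem formulation}\label{sec:problem}

\textbf{Notations:} Let $d\ge2$ and $K=[-1,1]^d$. Points are written $x=(t,y)$, with $t=x_1$ and $y\in\R^{d-1}$. The tensor of derivatives of order $i$ is $D^if$. For $\beta\ge2$ put $n=\lceil\beta\rceil-1$. The H\"older norm $\|f\|_{(\beta)}$ is the $C^n$ norm plus the $(\beta-n)$-H\"older seminorm of $D^nf$. The cone of functions that are nondecreasing in $t$ on $K$ is $\M$, and $\M^\beta=\{f\in\M:\|f\|_{(\beta)}\le1\}$. The RKHS of the Gaussian kernel $k_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ on $\R^d$ is $\F_\sigma$, with norm $\|\cdot\|_\sigma$. We write $\avg$ for a Lebesgue mean and $\osc$ for the maximum minus the minimum. Throughout,
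\[
\alpha=\beta-1+\frac1\beta,\qquad \rho(b)=\frac{b}{2b+d}.
\]

We observe $Y_i=f(X_i)+\xi_i$ for $i\le N$. Here $f\in\M^\beta$, the $X_i$ are i.i.d.\ with an arbitrary law $P$ on $K$, and the $\xi_i$ are i.i.d.\ standard Gaussians independent of the inputs. The empirical inner product is $\la u,v\ra_N=N^{-1}\sum_iu(X_i)v(X_i)$, and we apply it also to the vectors $Y$ and $\xi$. Our \textbf{goal} is to find the rate of convergence in $L^2(P)$ of
\begin{equation}\label{P}\tag{$\mathcal P$}
\hat f_{\sigma,\lambda}=\argmin_{g\in\F_\sigma}\ \|Y-g\|_N^2+\lambda\|g\|_\sigma^2
\quad\text{s.t.}\quad \partial_tg(x)\ge0\quad\forall x\in K.
\end{equation}
This is the monotone kernel ridge regression of \citet{AS20} in $d$ variables, solved exactly.

The corresponding \textbf{approximation error} is
\[
e(f,\sigma)=\inf\{\|f-g\|_{L^\infty(K)}:\ g\in\mathcal G_\sigma\cap\M\}.
\]
We treat two choices of $\mathcal G_\sigma$ together: the ball $\{g\in\F_\sigma:\|g\|_\sigma\le\sigma^{-A}\}$ for any fixed $A>d/2$, and the polynomials of degree at most $1/\sigma$. Without the requirement $g\in\M$, the error is $O(\sigma^\beta)$ in both cases.

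\section{Results}\label{sec:results}

We first give the order of approximation and then the learning rate.

\begin{theorem}[Order of monotone approximation]\label{thm:approx}\leavevmode

(i) Upper bound: for $d\ge2$ and $\beta\ge2$, $\ \sup_{f\in\M^\beta}e(f,\sigma)\le\sigma^{\alpha-o(1)}$ as $\sigma\to0$.

(ii) Lower bound: for $d\ge3$ and $\beta\ge9$ there is $f^*\in\M^\beta$, nondecreasing in every variable, such that $e(f^*,\sigma)=\sigma^{\alpha+o(1)}$.
\end{theorem}

\begin{theorem}[Learning rate]\label{thm:rate}
Each inequality below holds, for every fixed $\epsilon>0$ and $A>0$, with probability tending to one as $N\to\infty$.

(i) Upper bound: let $d\ge2$, $\beta\ge2$, $\sigma=N^{-1/(2\alpha+d)}$ and $\lambda=N^{-1}\log^2N$. Uniformly in $P$ and in $f\in\M^\beta$,
\[\|\hat f_{\sigma,\lambda}-f\|_{L^2(P)}\le N^{-\rho(\alpha)+\epsilon}.\]
If the constraint is removed from \eqref{P}, the same holds with $\beta$ in place of $\alpha$.

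(ii) Lower bound: let $d\ge3$, $\beta\ge9$ and $f=f^*$. There is a law $P^*$, depending only on $d$ and $\beta$ and with a density bounded below, under which
\[\inf_{\sigma\ge N^{-1/d},\ \lambda\ge N^{-A}}\|\hat f_{\sigma,\lambda}-f^*\|_{L^2(P^*)}\ge N^{-\rho(\alpha)-\epsilon}.\]

(iii) Uniform inputs: (ii) holds for the uniform law on $K$ with $\alpha$ replaced by
\[\alpha_{\rm u}=\beta-\frac{(\beta-1)(\beta-9)}{\beta(\beta-4)}=\beta-1+O(1/\beta).\]
\end{theorem}

\noindent\textbf{Proof} (idea): At resolution $h$, an unconstrained approximant may have $\partial_tg\approx-h^{\beta-1}$. A repair raises $g$, and the raises accumulate along lines parallel to the $t$-axis. Cut these lines into windows of length $\tau h$. On a window, $f$ is close to a polynomial, and the worst points of a polynomial move along curves of bounded variation. We deduce from this that a correction of height $\tau^{\beta-1}h^\beta$ restores monotonicity with a net raise of only $h^\beta$ per window. The total error is $h^\beta(\tau^{\beta-1}+1/(\tau h))$, which is of order $h^\alpha$ for $\tau=h^{-1/\beta}$.

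For the lower bound we make $f$ increase alternately on two parallel hyperplanes, which are too close for a function of resolution $h$ to separate. Monotonicity on both forces a smooth function to dominate a moving kink. Doing so wastes about $h^\beta$ in every window. A separate variance bound shows that shrinking the bandwidth cannot compensate.

\medskip\noindent\textbf{Remarks:}

The \textbf{infimum} in Theorem~\ref{thm:rate}(ii) is taken after the data are drawn. It therefore covers cross-validation and any other way of selecting $(\sigma,\lambda)$ in the stated range. The lower bounds remain true if monotonicity is also imposed in some or all of the other variables.

The \textbf{source of the loss} is the demand that one function be both monotone and of moderate RKHS norm. The approximation lower bound therefore applies to every tightening of \eqref{P}, including the SOC one. For uniform inputs, the $L^2$ projection of the unconstrained estimator on the monotone functions has the rate $N^{-\rho(\beta)+o(1)}$, but it need not belong to $\F_\sigma$.

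The \textbf{range of the loss} is wider than the range in which we determine it. For $d\ge3$ and every $\beta>4$, the proofs give the lower bounds of Theorems~\ref{thm:approx}(ii) and~\ref{thm:rate}(ii) with $\alpha$ replaced by any number above $\max\{\alpha,\beta-(\beta-4)/5\}$. This maximum is smaller than $\beta$. We do not determine the exact exponent for small $\beta$, for $d=2$, for uniform inputs, or for several simultaneous constraints.

\section{Broader impact}

Hard constraints are often required for safety or by regulation, and our results do not argue against them. The loss is asymptotic and worst-case, and it is numerically small: for $d=3$ and $\beta=9$ the exponent falls from $3/7$ to $73/173$. The results do show that accuracy guarantees for a kernel method need not survive the addition of a true constraint.

\clearpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

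Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:approx}, and Section~\ref{sec:stat} proves Theorem~\ref{thm:rate}. Constants $c,C>0$ may change from line to line. They depend only on fixed parameters such as $d,\beta,m,A,\epsilon$. We use the following standard facts.

\textbf{(F1)} One has $\|g\|_\sigma^2=c\sigma^{-d}\int|\hat g(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega$, where the hat here denotes the Fourier transform. Also $\|D^mg\|_\infty\le C\sigma^{-m}\|g\|_\sigma$.

\textbf{(F2)} Functions on $K$ extend, by higher-order reflection and a cutoff, to functions on $\R^d$ with a fixed compact support. The extension is bounded simultaneously in the sup norm and in the H\"older norms up to any given order. Fix a real Schwartz function $\psi$ of integral one whose Fourier transform has compact support and is constant near $0$. Let $\psi_h=h^{-d}\psi(\cdot/h)$. If $\|f\|_{(b)}\le1$, then $\|f*\psi_h\|_{(b)}\le C$ and
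\[
\|D^i(f-f*\psi_h)\|_\infty\le Ch^{b-i}\quad(i<b),\qquad \|D^i(f*\psi_h)\|_\infty\le Ch^{b-i}\quad(i\ge b).
\]
By (F1), $\|f*\psi_\sigma\|_\sigma\le C\sigma^{-d/2}\|f\|_{L^2}$. Smoothing $2\sum_ix_i$ at a fixed small scale gives a function $S$ with $\partial_iS\ge1$ on $K$ for all $i$, and $\|S\|_\sigma\le C\sigma^{-d/2}$ for $\sigma\le1$.

\textbf{(F3)} On a cube $Q$ of side $h$, Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give, for $m\ge2$,
\[\sup_Q(|u|+h|\nabla u|)\le C\Big(\avg_Q|u|+h^m\sup_Q|D^mu|\Big).\]

\section{Proof of the upper bound on approximation}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $f\in\M^\beta$, let $m>\beta$ be an integer and let $h$ be small. There is $g\in\M$ with $\|f-g\|_\infty\le Ch^\alpha$ and $\|g\|_{C^m(K)}\le Ch^{-m}$.
\end{proposition}

The proof replaces a smooth function by Taylor polynomials in order to use uniform bounds from semialgebraic geometry. This principle is due to \citet{Y87}.

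\begin{proof}
Multiply lengths by $R=1/h$ and values by $h^{-\beta}$, so that the domain becomes $[-R,R]^d$. Let $\tilde f$ be $f*\psi_h$ in these units. By (F2), the quantities $\|f-\tilde f\|_{C^1}$, the $(\beta-n)$-H\"older seminorm of $D^n\tilde f$, and $\|D^i\tilde f\|_\infty$ for each $i>n$ are bounded by constants. Put
\[\tau=R^{1/\beta},\qquad E=\tau^{\beta-1}=R/\tau.\]
Since $h^\beta E=h^\alpha$, it suffices to find $g$, nondecreasing in $t$, with $\|g-\tilde f\|_{C^m}\le CE$.

\medskip\noindent\textbf{Step 1: localization.}
A partition of unity in $y$ preserves monotonicity in $t$. Using one with unit scale and bounded overlap, we need only construct $g$ on $[-R,R]\times\Omega$, where $\Omega\subset[-R,R]^{d-1}$ is a cube of side $2$. Translate $y$ so that $\Omega$ is centered at $0$.

Let $V$ be the space of polynomials in $y$ of degree at most $n$. Let $p(t,\cdot)\in V$ be the Taylor polynomial of $\tilde f(t,\cdot)$ at $0$. The derivatives of $\tilde f-p$ are controlled by derivatives of $\tilde f$ of order greater than $n$, so $\|\tilde f-p\|_{C^m}\le C$. Hence $r=f-p$ satisfies
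\begin{equation}\label{eq:r}
\|r\|_{C^1}\le C_0,\qquad \partial_tp\ge-\partial_tr\ge-C_0.
\end{equation}

Split $[-R,R]$ into windows $I$ with lengths in $[\tau,2\tau]$. Let $p_I$ be the Taylor polynomial of $\tilde f$ of total degree $n$ at the center of $I\times\Omega$. For $t\in I$,
\[|\partial_t^i\partial_y^\nu(\tilde f-p_I)(t,0)|\le C\tau^{(\beta-i-|\nu|)_+}.\]
Regard $\partial_t(p-p_I)$ as a polynomial in $y$. Its constant coefficient is therefore $O(E)$, and its other coefficients are $O(E/\tau)$. The same bounds hold for their $t$-derivatives.

\medskip\noindent\textbf{Step 2: a game on one window.}
Fix $I$ and a probability measure $\mu$ on $\Omega$. No constant below depends on them. Write
\[\partial_t(p-p_I)(t,\cdot)=s(t)+e_t,\qquad s(t)\in\R,\quad \la\mu,e_t\ra=0.\]
By Step~1, $|s|\le C_1E$, and $e_t$ belongs to the compact convex set
\[B=\{b\in V:\ \la\mu,b\ra=0,\ \|b\|_{L^\infty(\Omega)}\le C_1E/\tau\}.\]
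For each $t$, consider the payoff $\la\mu',\partial_tp_I(t,\cdot)+b\ra$, maximized over $b\in B$ and minimized over probability measures $\mu'$ on $\Omega$. This finite-dimensional game has a saddle point $(b_t,\mu_t)$, with value $\omega(t)$. By Carath\'eodory's theorem we may take $\mu_t=\sum_lw_l(t)\delta_{y_l(t)}$ with $\dim V+1$ atoms. The saddle inequalities give
\begin{equation}\label{eq:saddle}
\partial_tp_I(t,\cdot)+b_t\ge\omega(t)\ \text{ on }\Omega,\qquad \omega(t)+s(t)\ge\la\mu_t,\partial_tp(t,\cdot)\ra.
\end{equation}
The second one follows by playing $b=e_t$.

The saddle points form a semialgebraic family. Its parameters are $t$, the coefficients of $p_I$, the moments of $\mu$ up to order $n$, and the numbers $E$ and $\tau$. A semialgebraic family of nonempty sets has a semialgebraic selection. Moreover, in a semialgebraic family of functions of one variable, every member is $C^{m+1}$, with it and these derivatives of constant sign, on each interval of a partition whose size is bounded independently of the parameters \citep[Chapters 3, 6 and 7]{vdD98}.

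We can thus choose the saddle points and split $I$ into at most $C$ open \emph{pieces} with two properties. On each piece, $\omega-C_1E$ has constant sign. On each piece, $\omega$ and all coordinates of $b_t$, $w_l$, $y_l$ are $C^{m+1}$, and their derivatives of orders $0,\dots,m$ are monotone.

Set $\kappa=\min(\omega,C_1E)+s$. We claim that
\begin{equation}\label{eq:kappa}
\kappa\ge-C_0,\qquad\int_J\kappa\,dt\ge-C\quad\text{for every interval $J$ contained in a piece.}
\end{equation}
Where $\omega\ge C_1E$ we have $\kappa\ge0$. On the other pieces, \eqref{eq:r} and \eqref{eq:saddle} give $\kappa\ge-\sum_lw_l\,\partial_tr(t,y_l)$. This proves the first bound. For the second, write
\[
w_l\,\partial_tr(t,y_l)=\frac{d}{dt}\big[w_l\,r(t,y_l)\big]-w_l'\,r(t,y_l)-w_l\,\nabla_yr(t,y_l)\cdot y_l'.
\]
The weights and the coordinates of the atoms are bounded and monotone. By \eqref{eq:r}, each term on the right therefore has a bounded integral over $J$.

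\medskip\noindent\textbf{Step 3: a smooth minorant of $\partial_tp$.}
Let $W_1(t,\cdot)=e_t-b_t+\kappa(t)$. By \eqref{eq:saddle}, $W_1\le\partial_tp$. By \eqref{eq:kappa}, $|\min(\omega,C_1E)|\le CE$.

If a function is bounded by $M$ on $[t-\delta,t+\delta]$ and its derivative is monotone there, then its derivative at $t$ is at most $2M/\delta$ in absolute value. Apply this $m$ times, with $\delta=1/(2m)$, to $\min(\omega,C_1E)$ and to the coordinates of $b_t$. Together with Step~1, it shows that all derivatives of $W_1$ up to order $m$ are $O(E)$ at distance at least $1$ from the endpoints of the pieces.

Take a smooth $\chi:I\to[0,1]$ with bounded derivatives, equal to $0$ within distance $1$ of these endpoints and to $1$ at distance at least $2$ from all of them. Then $W=\chi W_1-(1-\chi)C_0$ has the following properties, with a constant $C_2$ independent of $\mu$:
\begin{enumerate}
\item[(a)] $W(t,\cdot)\in V$, $\ W\le\partial_tp$, and $W=-C_0$ within distance $1$ of the ends of $I$;
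\item[(b)] $\|W\|_{C^m}\le C_2E$;
\item[(c)] $W\ge-C_2E/\tau$ and $\osc_\Omega W(t,\cdot)\le C_2E/\tau$.
\end{enumerate}
Furthermore $\la\mu,W(t,\cdot)\ra=\chi\kappa-(1-\chi)C_0$. The points at distance at least $2$ from the endpoints form at most $C$ intervals, and the rest of $I$ has length at most $C$. So \eqref{eq:kappa} gives $\int_I\la\mu,W(t,\cdot)\ra\,dt\ge-C$.

Conditions (a)--(c) define a convex set that does not depend on $\mu$, and the probability measures on $\Omega$ form a weakly compact convex set. The minimax theorem \citep{Sion} yields a single $W$ satisfying (a)--(c) for which
\[\Gamma(y):=\int_IW(t,y)\,dt\ge-C\qquad\text{for all }y\in\Omega.\]
By (c), $\osc\Gamma\le CE$. Subtract $\chi_I(t)(\Gamma(y)-\min\Gamma)$ from $W$, where $\chi_I\ge0$ is a unit-scale bump of integral one in the middle of $I$. This preserves (a), and it preserves (b) up to a constant because $\Gamma\in V$. Now $\int_IW\,dt$ is independent of $y$ and at least $-C$. By (c), the integral of the new $W$ over any subinterval of $I$ is at least $-CE$, and its oscillation in $y$ is at most $CE$.

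\medskip\noindent\textbf{Step 4: integration.}
By (a), the functions $W$ of the different windows join into a $C^m$ function. Extend it by $-C_0$ to $|t|\le R+1$. Put $H(t,y)=\int_{-R}^tW(t',y)\,dt'$ and $H_0(t)=H(t,0)$.

Complete windows contribute nothing to $H-H_0$, so $|H-H_0|\le CE$. Since $H(t,\cdot)\in V$, this and (b) give $\|H-H_0\|_{C^m}\le CE$. There are at most $2R/\tau=2E$ windows, so $H_0(t)-H_0(t')\ge-CE$ whenever $t'\le t$. Hence the nondecreasing function $M(t)=\max_{t'\le t}H_0(t')$ satisfies $|M-H_0|\le CE$.

Let $\varrho$ be a smooth probability density supported in $[-1,1]$. In
\[M*\varrho-H_0=(M-H_0)*\varrho+(H_0*\varrho-H_0),\]
both terms are $O(E)$ in $C^m[-R,R]$, the second by (b). Finally set $g=p-H+M*\varrho$. Then $\|g-p\|_{C^m}\le CE$, and
\[\partial_tg=(\partial_tp-W)+(M*\varrho)'\ge0.\qedhere\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:approx}(i).}
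Fix a small $\iota>0$. Take $h=\sigma^{1-\iota}$ and $m>(\beta+1)/\iota$, and extend the function $g$ of Proposition~\ref{prop:upper} to $\R^d$. By (F2), $\|g-g*\psi_\sigma\|_{C^1}\le C\sigma^{m-1}h^{-m}\le\sigma^\beta$ for small $\sigma$. So $g_\sigma=g*\psi_\sigma+\sigma^\beta S$ satisfies
\begin{equation}\label{eq:gsigma}
g_\sigma\in\M,\qquad\|g_\sigma\|_\sigma\le C\sigma^{-d/2},\qquad\|f-g_\sigma\|_{L^\infty(K)}\le C\sigma^{(1-\iota)\alpha}.
\end{equation}
For polynomials, use Jackson's theorem on simultaneous approximation \citep{BBL02}: some polynomial of degree at most $1/\sigma$ is within $C\sigma^{m-1}\|g\|_{C^m}$ of $g$ in $C^1(K)$. Add $\sigma^\beta t$ to it. \qed

\section{Proof of the lower bound on approximation}\label{sec:lower}

Let $d\ge3$ and $\beta>4$. Fix $a$ with
\[0<a\le1-1/\beta,\qquad a<(\beta-4)/5.\]
For $\beta\ge9$ we take $a=1-1/\beta$, so that $\beta-a=\alpha$. A \emph{tube of width $h$} is a set $[-\frac12,\frac12]\times Q$, where $Q\subset[-\frac12,\frac12]^{d-1}$ is a cube of side $h$. Let $K_1=[\frac34,1]^d$.

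\begin{proposition}\label{prop:lower}
There is $f^*\in\M^\beta$, nondecreasing in every variable and equal to $c\sum_ix_i$ on $K_1$, with the following property. For every large $j$ there is a family of tubes of width $h=2^{-j}$, with disjoint interiors and total volume at least $cj^{-2}h^{10a/(\beta-4)}$, such that for all $m\ge m_0$, all $j\ge j_1(m)$ and every tube $T$ of the family,
\[
g\in\M\cap C^m(T),\quad\sup_T|D^mg|\le h^{\beta+2-m}\qquad\Longrightarrow\qquad\avg_T|f^*-g|\ge j^{-C}h^{\beta-a}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: one block.}
We again work on $|t|\le R=2^j$. Put
\[
E=R^a,\qquad\tau=R/E,\qquad\Lambda=E^{5/(\beta-4)},\qquad\Lambda'=E^{1/(\beta-1)},\qquad\eta=1/j.
\]
The conditions on $a$ give $1\le\Lambda'\le\tau$ and $\Lambda'\le\Lambda\le R^{1-c}$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. We use
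\[
\theta=t/\tau,\qquad z=Ey_1,\qquad G=y_2-\sin\theta,\qquad\ell(G)=\sqrt{G^2+\eta^6}.
\]
Then $|G|\le\ell(G)\le|G|+\eta^3$, $\ |\ell'|\le1$ and $G\ell'(G)\ge|G|-\eta^3$.

Let $\gamma(y_2)$ and $\bar\ell(y_2)$ be the means of $|G|$ and $\ell(G)$ over a period in $\theta$. The function $\gamma$ is even, with $\gamma(0)=2/\pi$. It satisfies $\gamma''(v)=\frac2\pi(1-v^2)^{-1/2}$ for $|v|<1$ and $\gamma(v)=|v|$ for $|v|\ge1$. Its power series has nonnegative coefficients with sum $1$. So $\gamma(v)-\frac2\pi(1+\frac{v^2}2)$ is at most $v^4$ on $\R$ and is nonnegative on $[-1,1]$. The quartic
\[q(v)=\tfrac2\pi\big(1+\tfrac{v^2}2\big)+v^4+\eta^3(2+v^2)\]
therefore satisfies
\begin{equation}\label{eq:q}
q(v)\ge\bar\ell(v)+\eta^3(1+v^2)\ \text{ on }\R,\qquad q(v)\le\gamma(v)+4\eta^3\ \text{ for }|v|\le\eta.
\end{equation}
Define a smooth part, a rough part and the block itself:
\begin{align*}
\Phi&=\theta\big[\eta^{-3}(z^2-1)^2+zy_2+q(y_2)\big]+z\,\zeta(y_1/\Lambda')(\cos\theta-1),\\
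r&=\int_0^\theta\big[\ell(y_2-\sin\theta')-\bar\ell(y_2)\big]\,d\theta',\\
F&=\zeta(y_1/\Lambda)\,\zeta(y_2/\Lambda)\,(\Phi+r).
\end{align*}
The function $r$ is periodic in $\theta$, and $|r|\le4\pi$.

\medskip\noindent\textbf{Step 2: the block is nondecreasing in $t$.}
Let $\tilde G=y_2-\zeta(y_1/\Lambda')\sin\theta$ and $\omega=(|z|-1)_+$. Using $(z^2-1)^2\ge4\omega^2$ and \eqref{eq:q},
\[\partial_\theta(\Phi+r)\ge4\eta^{-3}\omega^2+z\tilde G+|G|+\eta^3(1+y_2^2).\]
If $|z|\le2$, then $\tilde G=G$ for large $j$. If $|z|>2$, then $|\tilde G-G|\le1\le\omega$. In both cases $z\tilde G+|G|\ge-\omega(|y_2|+2)$. Minimizing over $\omega$,
\[\partial_\theta(\Phi+r)\ge\eta^3\big[1+y_2^2-(|y_2|+2)^2/16\big]\ge0.\]

\noindent\textbf{Step 3: the target.}
The block $F$ is a sum of three terms, coming from the two summands of $\Phi$ and from $r$. For $i\le n+1$ their derivatives of order $i$ are bounded respectively by
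\[
Cj^3E^5\Lambda^{4-i}=Cj^3\Lambda^{\beta-i},\qquad CE\Lambda'^{\,1-i}=C\Lambda'^{\,\beta-i},\qquad Cj^{3n+3}.
\]
Here we used $|\theta|\le E$, $\Lambda\le R$ and $\Lambda'\le\tau$. Sums of translates with disjoint supports obey the same bounds. If $|D^iu|\le L^{\beta-i}$ for $i\le n+1$, with $L\le R$, then $\|h^\beta u(\cdot/h)\|_{(\beta)}\le C$, by interpolation between the orders $n$ and $n+1$.

Pack the rectangle $\frac1{j+1}\le y_1\le\frac1j$, $|y_2|\le\frac12$ with a grid of squares of side $2\Lambda h$. Since $\Lambda h\le h^c$, the squares fill at least half of it for large $j$. Let $f_j$ be the sum of the translates of $j^{-3n-5}h^\beta F(\cdot/h)$ to their centers. Then $\|f_j\|_{(\beta)}\le Cj^{-2}$, and the $f_j$ have disjoint supports.

Take a smooth nondecreasing $\chi$ with $\chi=0$ on $[-1,\frac12]$ and $\chi(t)=t$ on $[\frac34,1]$. Set
\[f^*=c_*\Big(\chi(t)+\sum_iy_i+\sum_{j\ge j_0}f_j\Big).\]
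For $j_0$ large and $c_*$ small, $f^*$ lies in $\M^\beta$ and is nondecreasing in every variable. It has the stated form on $K_1$. The tubes of level $j$ are centered at the centers of the squares in $(y_1,y_2)$, and on a grid of step $h$ in any remaining coordinates. Their total volume is at least $cj^{-2}\Lambda^{-2}$, as claimed.

\medskip\noindent\textbf{Step 4: a weighted average that must drift.}
Fix $T$ and $g$ as in the statement. Subtract $c_*\sum_iy_i$ from $f^*$ and $g$, center the tube, multiply lengths by $R$ and divide values by $c_*j^{-3n-5}h^\beta$. The tube becomes $[-\frac R2,\frac R2]\times[-\frac12,\frac12]^{d-1}$. On it all cutoffs equal $1$, the target is $\Phi+r$, and $|D^mg|\le1/R$.

Let $u=g-\Phi$. On the tube, $\Phi$ is a polynomial of degree $5$ plus $z\cos\theta$. Hence $|D^m\Phi|\le CE\tau^{1-m}$ for $m>5$, and $|D^mu|\le2/R$ for $m\ge m_0$. Let $U(t)$ be the $C^1$ norm of $u$ on the unit cube centered at $(t,0)$. Put $u_\pm(t,y_2)=u(t,\pm1/E,y_2,0,\dots,0)$. At $z=\pm1$, the condition $\partial_tg\ge0$ reads
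\begin{equation}\label{eq:twosheets}
\partial_\theta u_\pm\ge\mp G-q(y_2).
\end{equation}

Subtract from $|v|$ its $L^2[-1,1]$ projection on the polynomials of degree less than $m$, and normalize. This gives a continuous $\phi$ with $|\phi|\le1$, orthogonal to those polynomials, with $\int_{-1}^1\phi(v)|v|\,dv=2c_1>0$. Consequently
\begin{equation}\label{eq:kink}
\int_{-1}^1\phi(v)\,|v-b|\,dv\ge c_1\qquad\text{for }|b|\le c_1/2.
\end{equation}
For $|y_2|\le\eta$ define the nonnegative weights
\[
w=1+\zeta\Big(\frac{2\sin\theta}{c_1\eta}\Big)\phi\Big(\frac{y_2}\eta\Big),\qquad w_\pm=w\,\frac{1\mp\ell'(G)}2,
\]
and let
\[H(t)=\int_{-\eta}^\eta(w_+u_++w_-u_-)\,dy_2.\]
Note that $|H|\le CU$ and $|\partial_\theta w_\pm|\le Cj^3$. We bound the two parts of $\partial_\theta H$ in turn.

First, $\int wq\,dy_2=\int q\,dy_2$ and $\int w\,dy_2=2\eta$ by orthogonality. So \eqref{eq:twosheets} gives
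\[
\int\sum_\pm w_\pm\partial_\theta u_\pm\,dy_2\ \ge\int w\,\big(G\ell'(G)-q\big)\,dy_2\ \ge\ \Delta(\theta):=\int_{-\eta}^\eta\big(w|G|-q-\eta^3\big)\,dy_2.
\]
The function $\Delta$ is bounded and periodic. Split $w=1+(w-1)$. By \eqref{eq:q}, the mean over $\theta$ of $\int(|G|-q-\eta^3)\,dy_2$ is at least $-10\eta^4$. By \eqref{eq:kink}, $\int(w-1)|G|\,dy_2$ is always nonnegative, and it is at least $c_1\eta^2$ when $|\sin\theta|\le c_1\eta/4$. The mean of $\Delta$ is therefore at least $c\eta^3$ for large $j$.

Second, consider $\int\sum_\pm(\partial_\theta w_\pm)u_\pm\,dy_2$. Replacing both $u_\pm$ by $u(t,0,y_2,0,\dots,0)$ changes it by at most $Cj^3U/E$. What remains is the integral of this function against $\partial_\theta w$. Since $\partial_\theta w$ annihilates polynomials in $y_2$ of degree less than $m$, Taylor's formula bounds that integral by $Cj^3/R$. Altogether,
\begin{equation}\label{eq:drift}
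\tau H'(t)\ge\Delta(t/\tau)-Cj^3\,\frac{U(t)+1}E.
\end{equation}

\noindent\textbf{Step 5: conclusion.}
Multiply \eqref{eq:drift} by $R^{-1}\zeta(4t/R)$ and integrate in $t$. Let $\bar U=R^{-1}\int_{|t|\le R/4}U\,dt$. After an integration by parts, the left side is at most $C\bar U\tau/R=C\bar U/E$. The function $\Delta$ minus its mean has a bounded primitive, so another integration by parts shows that $\Delta$ contributes at least $c\eta^3-C/E$. It follows that $\bar U\ge cj^{-6}E$ for large $j$.

By (F3), $\bar U\le C(\avg_T|u|+1)$. Since $r$ is bounded, $\avg_T|g-\Phi-r|\ge cj^{-6}E$. Undoing the scaling gives the result, because $h^\beta E=h^{\beta-a}$.
\end{proof}

Choose one tube $T_j$ of each level. Let $P^*$ be the mixture that gives weight $\frac12$ to the uniform law on $K$, and weights proportional to $j^{-2}$ to the uniform laws on the $T_j$.

Consider functions $g\in\M$ such that, for a fixed $A'$ and every $m$,
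\[|D^mg|\le C_m\sigma^{-m-A'}\quad\text{on }[-\tfrac12,\tfrac12]^d.\]
Given $\iota>0$, take a dyadic $h$ of order $\sigma^{1+\iota}$. The hypothesis of Proposition~\ref{prop:lower} then holds for a large fixed $m$ and all small $\sigma$. As $\iota$ is arbitrary, we obtain, uniformly over such $g$,
\begin{equation}\label{eq:bias}
\|f^*-g\|_{L^2(P^*)}\ge\sigma^{\beta-a+o(1)},\qquad
\|f^*-g\|_{L^2(K)}\ge\sigma^{\beta-a+5a/(\beta-4)+o(1)}.
\end{equation}
The first bound uses the tube $T_j$, and the second uses all tubes of level $j$. For $a=1-1/\beta$ the two exponents are $\alpha$ and $\alpha_{\rm u}$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:approx}(ii).}
The derivative bounds hold on the RKHS ball by (F1). For polynomials we may assume $\|g\|_{L^\infty(K)}\le2$, and they follow from Bernstein's inequality. Now use \eqref{eq:bias} and part (i). \qed

\section{Proof of the learning rate}\label{sec:stat}

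\textbf{Proof of Theorem~\ref{thm:rate}(i).}
Let $g=g_\sigma$ be as in \eqref{eq:gsigma}. Put $v=\hat f_{\sigma,\lambda}-g$ and $\|v\|_*^2=\|v\|_N^2+\lambda\|v\|_\sigma^2$. Since $g$ is feasible, first-order optimality gives
\begin{equation}\label{eq:vi}
\|v\|_*^2\le\la\xi,v\ra_N+\la f-g,v\ra_N-\lambda\la g,v\ra_\sigma.
\end{equation}
Partition $K$ into cubes of side $h\asymp\sigma N^{-\iota}$. Let $\Pi$ be the space of piecewise polynomials of degree less than $m$ on this partition, where $m>1/\iota$. By (F1), $v$ is uniformly within $N^{-1}\|v\|_\sigma\le N^{-1/2}\|v\|_*$ of an element of $\Pi$. With probability tending to one, $\|\xi\|_N\le2$ and the empirical projection of $\xi$ on $\Pi$ has squared norm at most $2\dim\Pi/N$. Thus $\la\xi,v\ra_N\le C(Nh^d)^{-1/2}\|v\|_*$, and \eqref{eq:vi} yields
\[\|v\|_*\le C\big((Nh^d)^{-1/2}+\sigma^{(1-\iota)\alpha}+\lambda^{1/2}\sigma^{-d/2}\big).\]

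The operator Bernstein inequality has the following standard consequence \citep{RCR15}. For a kernel bounded by $1$ and any $P$, with probability at least $1-1/N$, every $v$ in the RKHS satisfies
\[\|v\|_{L^2(P)}^2\le2\|v\|_N^2+C\,\frac{\log N}N\,\|v\|_\sigma^2,\]
with $C$ absolute. Hence $\|v\|_{L^2(P)}\le C\|v\|_*$. Since $(N\sigma^d)^{-1/2}=\sigma^\alpha=N^{-\rho(\alpha)}$, it remains to take $\iota$ small. Without the constraint, use $g=f*\psi_\sigma$, whose error is $O(\sigma^\beta)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rate}(ii) and (iii).}
Let $P$ be $P^*$ or the uniform law, and let $b$ be the corresponding exponent in \eqref{eq:bias}. Put
\[\sigma_0=N^{-1/(2b+d)},\qquad\delta=\sigma_0^bN^{-\epsilon}=N^{-\rho(b)-\epsilon}.\]
We may assume that $\epsilon$ is small. Since $b\ge3$ and $d\ge3$, we have $\rho(b)\ge1/d$.

We work on the event $\|\xi\|_N\le2$. Write $\hat f=\hat f_{\sigma,\lambda}$ and $u=\hat f-f^*$. Comparing the objective at $\hat f$ and at $0$, and using (F1), we get
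\begin{equation}\label{eq:apriori}
\|Y-\hat f\|_N^2+\lambda\|\hat f\|_\sigma^2\le9,\qquad\|D^m\hat f\|_\infty\le C\sigma^{-m}N^{A/2}.
\end{equation}
For all $\sigma\ge\sigma_0$ we can therefore apply \eqref{eq:bias} at scale $\sigma_0$. It gives $\|u\|_{L^2(P)}>\delta$ for large $N$. From now on $N^{-1/d}\le\sigma\le\sigma_0$.

\medskip\noindent\textbf{Step 1: the noise.}
Let $K_0$ be the cube concentric with $K_1$ and of half its side. For $z\in K_0$ put
\[k_z=k_\sigma(z,\cdot),\qquad\Xi(z)=\la\xi,k_z\ra_N,\qquad\nu=\sqrt{\sigma^d/N}\ge1/N.\]
We claim that, with probability tending to one and simultaneously for all $\sigma$ in the range,
\begin{equation}\label{eq:noise}
\sup_{z\in K_0}\la1,k_z\ra_N\le C\sigma^d\log N,\qquad\sup_{K_0}|\Xi|\le C\nu\log N,\qquad\min_{s\in\R}\|\Xi-sf^*\|_{L^2(K_0)}\ge c\nu.
\end{equation}
The density of $P$ is a positive constant on $K_1$. By Chernoff's bound, with probability tending to one, $K_0$ contains at least $cN$ inputs, and every cube of side $N^{-1/d}$ in $K_1$ contains at most $C\log N$. Inputs outside $K_1$ contribute at most $e^{-c/\sigma^2}$ to $\la1,k_z\ra_N$. This proves the first bound.

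Condition on such inputs. Then $\Xi(z)$ is a centered Gaussian of variance at most $C\nu^2\log N$. So the second bound holds on any set of pairs $(\sigma,z)$ of polynomial size.

The linear map $\xi\mapsto\Xi$, from Euclidean $\R^N$ to $L^2(K_0)$, has squared Hilbert--Schmidt norm $N^{-2}\sum_i\int_{K_0}k_z(X_i)^2dz\ge c\nu^2$. Its squared operator norm is at most $C\nu^2\sigma^d\log N$, because $\Xi(z)^2\le\la1,k_z\ra_N\la\xi^2,k_z\ra_N$. Projecting orthogonally to $f^*$ lowers the first quantity by at most the second. By Gaussian concentration, the third bound fails for a given $\sigma$ with probability at most $\exp(-c\sigma_0^{-d}/\log N)$.

Finally, $\Xi$ is $CN$-Lipschitz in $(\sigma,z)$. A net of mesh $N^{-3}$ completes the proof of \eqref{eq:noise}.

\medskip\noindent\textbf{Step 2: the constraint is inactive near most points.}
Suppose that $\|u\|_{L^2(P)}\le\delta$. Let $\iota=\epsilon/(2d+4)$ and $h=\sigma N^{-\iota}$. For $z\in K_0$, let $B_z\subset K_1$ be the cube with center $z$ and half-side $\sigma\log N$, and put
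\[M(z)=\sup_{B_z}\big(|u|+h|\nabla u|\big).\]
The target is linear on $K_1$. So (F3) and \eqref{eq:apriori}, with $m$ large, give $M(z)\le Ch^{-d/2}\|u\|_{L^2(B_z)}+N^{-1}$. Squaring and integrating over $z$, we find $\|M\|_{L^2(K_0)}\le N^{d\iota}\delta$.

Let $Z=\{z\in K_0:M(z)\le hN^{-\iota}\}$. Since $\delta\le\sigma N^{-\epsilon}$, Chebyshev's inequality gives
\[|K_0\setminus Z|\le\big(N^{(d+2)\iota}\delta/\sigma\big)^2\le N^{-\epsilon}.\]
For $z\in Z$, the function $\hat f$ and all its first partial derivatives are at least $c$ on $B_z$. In particular $\|\hat f\|_\sigma\ge c$, and so $\lambda\le C$ by \eqref{eq:apriori}.

\medskip\noindent\textbf{Step 3: the estimator must fit the noise.}
Fix $z\in Z$ and let $v_\pm=\pm k_z+N^{-3}S$. Outside $B_z$, both $k_z$ and $\nabla k_z$ are smaller than any power of $N$. So all first partial derivatives of $v_\pm$ are positive on $K\setminus B_z$. On $B_z$ the constraint is inactive. Hence $\hat f+sv_\pm$ is feasible for small $s>0$, even if further variables are constrained. Optimality gives
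\[\la Y-\hat f,v_\pm\ra_N\le\lambda\la\hat f,v_\pm\ra_\sigma.\]
By \eqref{eq:apriori} and $\|S\|_\sigma\le C\sqrt N$, the terms involving $S$ are $O(N^{-2})$. The reproducing property then yields
\[
|\Xi(z)-\lambda\hat f(z)|\le|\la u,k_z\ra_N|+CN^{-2}\le C\sigma^dM(z)\log N+CN^{-2}.
\]
Now $\sigma^d\delta=\nu\sqrt{N\sigma^d}\,\delta\le\nu N^{-\epsilon}$, and $d\iota<\epsilon/2$. Therefore $\|\Xi-\lambda\hat f\|_{L^2(Z)}=o(\nu)$.

Since $\hat f\ge c$ on $Z$, the second bound in \eqref{eq:noise} now forces $\lambda\le C\nu\log N$. On $Z$ we have $|u|\le N^{-\iota}$, so $\|\Xi-\lambda f^*\|_{L^2(Z)}=o(\nu)$. On $K_0\setminus Z$, which has volume at most $N^{-\epsilon}$, we have $|\Xi-\lambda f^*|\le C\nu\log N$. Thus
\[\|\Xi-\lambda f^*\|_{L^2(K_0)}=o(\nu),\]
which contradicts the third bound in \eqref{eq:noise}. All these estimates are uniform in $(\sigma,\lambda)$. So $\|u\|_{L^2(P)}>\delta$ on the whole range, with probability tending to one. \qed

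\end{document}
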